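# Hypoelliptic Diffusion Maps from Optimal Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypoelliptic Diffusion Maps (HDM) analyze a collection of objects through correspondences between them. The existing theory takes these correspondences to be parallel transports, blurred by a kernel. We analyze HDM when the objects are independent point clouds drawn from smooth positive densities on a flat torus of dimension $k\ge2$, and the correspondences are the optimal matchings for the quadratic cost, with no blurring. We prove that composing optimal matchings around triangles mixes nearby points. For a single density, and between polylogarithmically and polynomially many clouds of $N$ points, the $l$-th eigenvalue of the matching Laplacian is $(l/N)^{2/k}$ up to logarithmic factors, for $1\le l\le N$. For densities parametrized by a closed manifold of dimension at least two, the connection defined by optimal transport generically satisfies Hörmander's condition. Under that condition, and conditions on the sample sizes and bandwidth, the rescaled eigenvalues and the eigenvectors of HDM converge to those of a hypoelliptic horizontal Laplacian.

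## 1. Introduction

In many data sets a single observation is itself a cloud of points, such as a scanned object or a population of cells. Two observations are often compared by matching their points at least cost. This computation returns a number and a permutation, and most methods of data analysis keep only the number.

Graph Laplacians explain what can be learned from the numbers. Diffusion maps [CL06] turn distances into a random walk, whose spectrum approximates that of the manifold behind the data [GS18, GGHS20]. Manifolds of probability measures are studied in [HMST25]. Vector diffusion maps also attach an orthogonal matrix to each edge, and recover the spectrum of a connection Laplacian [SW17].

Gao [Gao15, Gao21] introduced *Hypoelliptic Diffusion Maps* (HDM) in order to use the correspondences as well. The objects are viewed as fibres of a bundle, and optimal correspondences are postulated to approximate the parallel transports of a connection. Gao proves pointwise convergence for graphs built from such transports and a kernel of positive fibre bandwidth. He asks for spectral convergence, and observes that the eigenvectors tend to register the fibres to a common template [Gao15, §6].

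A simple example shows what is missing when the correspondences are computed from data. Split every cloud into a red half and a blue half, and match each colour separately. These matchings approximate the underlying transport maps essentially as well as the optimal ones do. Yet their graph is disconnected, so its spectrum is wrong. Accuracy of the correspondences therefore cannot justify the method. One must show that optimal matchings preserve no hidden colouring, even approximately.

We prove this for clouds drawn from smooth positive densities on a flat torus of dimension $k\ge2$.

1. Optimal matchings around a random triangle of clouds with nearby densities satisfy a local Poincaré inequality (Theorem 4.1).
2. For a single density, and between polylogarithmically and polynomially many clouds, this determines the lowest $N$ nonzero eigenvalues up to logarithms. It also shows that the low eigenvectors come from functions on one template (Theorem 4.2).
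3. For a manifold of densities satisfying Hörmander's condition, HDM converges spectrally in the parameter range of Assumption 4.4 (Theorem 4.5). Its only inputs are the optimal permutations and their costs. The condition is open and dense when the manifold has dimension at least two (Proposition 2.2).

The main idea is to let one point of a cloud move. Its partner in a second cloud changes across walls that are perpendicular to differences of points of that cloud. Its partner in a third cloud changes across walls with unrelated directions. Two colourings with transversal walls can nearly agree only if they are nearly constant.

The connection we use is Otto's [Ott01], and compositions of optimal maps are studied in [AG26]. Lebeau and Michel [LM15] prove spectral convergence for hypoelliptic walks in the continuum, and [T+26] treats sampled Hilbert bundles with a prescribed connection. The theory of random matchings describes the cost and displacement of one matching [AKT84, AST19, GHO21]. Permutation synchronization [PKS13, HG13] studies many matchings, under the hypothesis of an underlying consistent labelling. We know of no earlier lower bound on the spectrum of a graph of optimal matchings.

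Section 2 describes the bundle, and Section 3 the algorithm. Section 4 states the main theorems, and Section 5 lists open questions. The geometric proofs are in Appendix A and the probabilistic proofs in Appendix B.

## 2. Deriving the Fibre Bundle Assumption

Let $\mathbb T=\mathbb R^k/\mathbb Z^k$ with $k\ge2$. Write $|v-v'|$ for its distance, and $W_2,W_\infty$ for the Wasserstein distances.

**Assumption 2.1.** $M$ is a closed connected manifold of dimension $d$, possibly a point. The function $\rho_x(v)$ is smooth and positive on $E=M\times\mathbb T$. Each $\rho_x$ is a probability density, and $x\mapsto\rho_x$ is an injective immersion.

For $z\in T_xM$, let $\psi_z$ solve $-\operatorname{div}(\rho_x\nabla\psi_z)=\partial_z\rho_x$. Following [Ott01], define a metric on $M$ and a horizontal lift to $E$ by
$$|z|_x^2=\int|\nabla\psi_z|^2\rho_x\,dv,\qquad z^H=(z,\nabla\psi_z).$$

There is $h_0>0$ with the following property (Appendix A.1). If $d_M(x,x')\le h_0$, the optimal map $T_{x',x}$ from $\rho_x$ to $\rho_{x'}$ is a diffeomorphism, is smooth in all variables, and moves points by less than $1/20$. In a chart,
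$$T_{x+z,x}(v)=v+\nabla\psi_z(v)+O(|z|^2).\tag{2.1}$$
Thus optimal maps agree with parallel transport to first order.

The family satisfies *Hörmander's condition* if the horizontal vector fields and their iterated brackets span $TE$ everywhere.

**Proposition 2.2.** *If $d\ge2$, Hörmander's condition holds on a $C^\infty$-open and dense set of the families in Assumption 2.1.*

The next estimate passes from densities to point clouds. It is in the spirit of the linearization results of [AST19, GHO21].

**Proposition 2.3.** *Let $d_M(x,x')\le h_0$. Let $\mu,\nu$ be probability measures with $W_\infty(\mu,\rho_x)\le\delta$ and $W_\infty(\nu,\rho_{x'})\le\delta$, where $0<\delta\le1/2$. Every pair $(a,y)$ in the support of a $W_2$-optimal coupling of $\mu$ and $\nu$ satisfies*
$$|y-T_{x',x}(a)|\le C\delta\log(1/\delta),$$
*where $C$ depends only on the family.*

## 3. HDM from Optimal Matchings: The Formulation

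### 3.1. Basic Setup

Draw $\xi_1,\dots,\xi_n$ independently from a smooth positive density $p$ on $M$. Given these, draw independent clouds $X_i$, each consisting of $N$ independent points with density $\rho_{\xi_i}$. We identify a cloud with its empirical measure.

Let $\sigma_{ji}:X_i\to X_j$ be the bijection minimizing $\sum_a|a-\sigma_{ji}a|^2$. It is almost surely unique, so $\sigma_{ij}=\sigma_{ji}^{-1}$. Put
$$\ell=\log N,\qquad \eta=\ell N^{-1/k},\qquad r=\ell^3N^{-1/k}.$$

A cloud $A$ is *regular* for $\rho_x$ if $W_\infty(A,\rho_x)\le\eta$. Then $\mathbb T$ has a partition into cells $V_a\subset B(a,\eta)$ of equal $\rho_x$-mass. A function $f$ on $A$ extends to a step function $\bar f$, equal to $f(a)$ on $V_a$. By Proposition 2.3, for large $N$, optimal matchings between regular clouds with nearby densities lie within $r$ of the optimal maps.

For $f=(f_i)$ with $f_i:X_i\to\mathbb R$, set
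$$\|f_i\|^2=\frac1N\sum_af_i(a)^2,\qquad\|f\|^2=\frac1n\sum_i\|f_i\|^2,\qquad e_{ij}=\|f_i-f_j\circ\sigma_{ji}\|^2.$$
For functions on $\mathbb T$, $\|\cdot\|$ is the $L^2$ norm.

### 3.2. Graph Hypoelliptic Laplacians

Let $K$ be Lipschitz, positive on $[0,1)$ and zero on $[1,\infty)$. For a bandwidth $\epsilon>0$ and a fixed $\alpha\in[0,1]$, define, for $i\ne j$,
$$w_{ij}=K\!\left(\frac{W_2(X_i,X_j)^2}{\epsilon}\right),\qquad q_i=\sum_{j\ne i}w_{ij},\qquad w^\alpha_{ij}=\frac{w_{ij}}{(q_iq_j)^\alpha}.$$
The *matching Laplacian* is
$$(Lf)_i=f_i-\frac{\sum_{j\ne i}w_{ij}^\alpha\,f_j\circ\sigma_{ji}}{\sum_{j\ne i}w_{ij}^\alpha}.\tag{3.1}$$
This is the random-walk Laplacian of [Gao15, §3.2], with weighted permutation matrices as blocks. Its eigenvalues are $0=\lambda_0(L)\le\lambda_1(L)\le\cdots$.

## 4. HDM on Bundles of Point Clouds

### 4.1. Local Mixing

For a cloud $A$ of $N$ points, define the following sum over ordered pairs:
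$$\mathcal D_A(f)=\frac1N\sum_{|a-a'|\le3r}|f(a)-f(a')|^2.$$

**Theorem 4.1 (Optimal Matchings Mix Locally).** *There is $C_k$, depending only on $k$, such that under Assumption 2.1 the following holds for all large $N$. Let $x,x',x''$ be pairwise within $h_0$. Let $A$ be a cloud of $N$ distinct points, regular for $\rho_x$. Let $Y,B$ be independent samples of size $N$ from $\rho_{x'},\rho_{x''}$. Let $\pi$ be the composition of the optimal matchings $A\to Y\to B\to A$. Then, for every $f:A\to\mathbb R$,*
$$\mathbb E\Big[\|f-f\circ\pi\|^2\,\mathbf 1_{\{Y,B\ \mathrm{regular}\}}\Big]\ge\ell^{-C_k}\,\mathcal D_A(f).$$

If $x=x'=x''$ and the clouds are regular, $\pi$ moves points by at most $3r$. In that case
$$\|f-f\circ\pi\|^2\le\mathcal D_A(f),\tag{4.1}$$
so the theorem is sharp up to logarithms.

### 4.2. Sampling from One Density

**Theorem 4.2 (Spectrum and Template).** *There is $C_k$, depending only on $k$, with the following property. Let all clouds be drawn from one fixed smooth positive density, and take all weights in (3.1) equal. Suppose $\ell^{C_k}\le n\le N^\beta$ for a fixed $\beta$. Then, with probability tending to one as $N\to\infty$:*

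*(i) For all $1\le l\le N$,*
$$\ell^{-C_k}(l/N)^{2/k}\le\lambda_l(L)\le\ell^{C_k}(l/N)^{2/k}.$$

*(ii) For every $f$ there is one function $g\in H^1(\mathbb T)$, depending linearly on $f$, such that*
$$\frac1n\sum_i\|\bar f_i-g\|^2+N^{-2/k}\|\nabla g\|^2\le\ell^{C_k}\langle f,Lf\rangle.$$

Part (ii) says that a low eigenvector is nearly the same function of position on every cloud, although $L$ records no positions. A point-by-point template, however, does not exist.

**Corollary 4.3.** *On the event of Theorem 4.2, for any bijective labellings $X_i\to\{1,\dots,N\}$, a fraction at least $c\ell^{-C_k}$ of all matched pairs carry different labels.*

### 4.3. Sampling from a Manifold of Densities

Let $d\mu_\alpha=p^{2-2\alpha}\rho\,d\mathrm{vol}_M\,dv$. Let $\mathcal L_\alpha$ be the operator on $L^2(E,\mu_\alpha)$ associated with the form
$$Q(F)=\int_E\sum_{i=1}^d|z_i^HF|^2\,d\mu_\alpha,$$
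where $(z_i)$ is any orthonormal basis of $T_xM$. For $\alpha=1$ this is the nonnegative horizontal Laplacian. Under Hörmander's condition, $\mathcal L_\alpha$ has smooth eigenfunctions and discrete spectrum $0=\lambda_0<\lambda_1\le\cdots$ [Hör67].

Put $m_0=\int_{\mathbb R^d}K(|z|^2)\,dz$ and $m_2=\int_{\mathbb R^d}K(|z|^2)z_1^2\,dz$.

**Assumption 4.4.** As $N\to\infty$, for a fixed $\beta$,
$$\epsilon^{-d/2-1}\le n\le N^\beta,\qquad(\log N)^{C_*}\left(\sqrt\epsilon+\frac{N^{-1/k}}{\sqrt\epsilon}\right)\to0.$$
Here $C_*$ is a sufficiently large constant depending only on the family.

For example, one may take $n=N$ and $\epsilon=N^{-2a}$ with $0<a<\min\{1/k,1/(d+2)\}$.

**Theorem 4.5 (Spectral Convergence).** *Suppose that Assumptions 2.1 and 4.4 and Hörmander's condition hold. Then, for every fixed $l$,*
$$\frac{\lambda_l(L)}{\epsilon}\longrightarrow\frac{m_2}{2m_0}\,\lambda_l\qquad\text{in probability.}$$
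*Extend a corresponding unit eigenvector to $E$ as a step function, as in (B.5). Its $L^2$ distance to the $\lambda_l$-eigenspace of $\mathcal L_\alpha$ tends to zero in probability.*

**Remark 4.6.** The lower bound on $N$ is optimal up to logarithms. For small $c$, the $cN^{-1/k}$-neighbourhood of a cloud has mass at most $1/4$ under every $\rho_x$. With high probability, therefore, $W_2(X_i,X_j)\ge cN^{-1/k}/2$ for all $i\ne j$. If $\sqrt\epsilon$ is smaller than this, the graph has no edges.

## 5. Discussion and Future Work

For point clouds on a torus, the connection behind HDM can be derived from the matching problem, and the matchings themselves supply the mixing that a fibre kernel would provide. Three questions remain.

1) *Other Fibres and Costs.* On a curved fibre the walls are only approximately flat. A boundary would require a new version of Proposition 2.3. Procrustes matching of surfaces is the natural target.

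2) *Exact Asymptotics.* Theorem 4.2 leaves logarithmic factors undetermined, and Theorem 4.5 gives no rate.

3) *Sparser Graphs.* We expect that $n\epsilon^{d/2+1}\ge1$ can be relaxed to a condition near the connectivity threshold. Its main use is to absorb the additive error in Lemma B.3.

## Appendix A. The Geometry of Optimal Transport

### A.1. Optimal Maps between Nearby Densities

Consider the equation
$$\rho_{x'}(v+\nabla\psi)\det(I+\nabla^2\psi)=\rho_x(v).$$
Its linearization in $\psi$ at $x'=x$, $\psi=0$ is $\operatorname{div}(\rho_x\nabla\,\cdot\,)$, which is invertible between Hölder spaces of mean-zero functions. The implicit function theorem and elliptic regularity give a small smooth solution. The function $|v|^2/2+\psi$ is uniformly convex, so its gradient is the optimal map [CE99].

Differentiating in $x'$ gives (2.1). Consequently $W_2(\rho_x,\rho_{x'})=d_M(x,x')(1+O(d_M(x,x')))$. By injectivity and compactness, $W_2(\rho_x,\rho_{x'})\ge c\,d_M(x,x')$ for all pairs.

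### A.2. Proof of Proposition 2.2

Openness follows from compactness. For density, fix a chart centred at $x_0$, and let $Z_i=\partial_i+\nabla\psi_i\cdot\nabla$ be the lifted coordinate fields.

These fields preserve $\rho\,dx\,dv$. Hence the vertical field $[Z_1,Z_2]$ is fixed by the $L^2(\rho_x)$-orthogonal projection $P$ onto the complement of the gradients. Since $\nabla^2\psi_2\nabla\psi_1+\nabla^2\psi_1\nabla\psi_2$ is a gradient,
$$[Z_1,Z_2]=2P(\nabla^2\psi_2\nabla\psi_1)=:\Omega_\rho(\partial_1\rho,\partial_2\rho).$$
The form $\Omega_\rho$ is bilinear and antisymmetric.

Suppose $S=\nabla^2\psi_2(v)$ is not a multiple of the identity. We claim that the vectors $\Omega_\rho(g,\partial_2\rho)(v)$, for mean-zero $g$, span $\mathbb R^k$. If $e\ne0$ annihilates them all, the principal symbol of $\psi\mapsto e\cdot P(\nabla^2\psi_2\nabla\psi)$ vanishes at $v$. This means
$$|\kappa|^2\,e\cdot S\kappa=(e\cdot\kappa)(\kappa\cdot S\kappa)\qquad\text{for all }\kappa.$$
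The polynomial $|\kappa|^2$ is irreducible over $\mathbb R$, so it divides $\kappa\cdot S\kappa$. This contradicts the choice of $S$.

By perturbing $\partial_1\rho$ and $\partial_2\rho$ at $x_0$, we can perturb $\psi_1$ and $\psi_2$ freely. The condition that both Hessians are scalar has codimension $k^2+k-2>k$. We may therefore assume that $\mathbb T=K_1\cup K_2$, where $K_i$ is compact and $\nabla^2\psi_i$ is nowhere scalar on $K_i$.

Near $x_0$, add to $\rho$ the function
$$\sum_{j=2}^{2k+1}\frac{x_1^jg_j+x_2^jg_j'}{j!}.$$
Here $g_j,g_j'$ lie in a finite-dimensional space of mean-zero functions, large enough for the claim to hold on $K_2$ and its analogue on $K_1$. At $x_0$,
$$(\operatorname{ad}Z_1)^jZ_2=\Omega_\rho(g_j,\partial_2\rho)+(\text{a smooth function of }g_2,\dots,g_{j-1}).$$
For $v$ near $K_2$, the map from $(g_j)$ to these $2k$ vectors is thus a submersion. The non-spanning $2k$-tuples in $\mathbb R^k$ have codimension $k+1$. By parametric transversality, almost every choice makes the brackets span at all $v\in K_2$. The functions $g_j'$ do the same on $K_1$. Hörmander's condition now holds on the whole fibre over $x_0$, and this property is open.

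Finally, give $M$ a real-analytic structure and approximate the family by a real-analytic one. The horizontal fields are then analytic, by elliptic regularity. The rank of their Lie algebra is constant along their flows [Nag66]. These flows join every point of $E$ to the fibre over $x_0$, so the rank is full everywhere. ∎

### A.3. Proof of Proposition 2.3

Lift to $\mathbb R^k$. Write $T=T_{x',x}=\nabla\varphi_0$ and $H=\nabla^2\varphi_0$. The coupling is supported in the subdifferential of a convex function $\varphi$, with $u=\varphi-\varphi_0$ periodic [CE99]. It suffices to bound $t=\|\nabla u\|_\infty$.

Suppose $t/(\delta\log(1/\delta))\to\infty$ along a sequence. We pass to subsequences freely. Since $t$ is bounded, $\delta\to0$. Every limit of $\varphi$ is an optimal potential for the limiting densities, and so agrees with the limit of $\varphi_0$ up to a constant. Subgradients of convex functions converge locally uniformly when the limit is $C^1$. Hence $t\to0$.

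*Step 1: $\nabla u$ is nearly constant at scale $t$.* Choose $v_0$ with $|\nabla u(v_0)|\ge t/2$. The convex functions
$$t^{-2}\big[\varphi(v_0+tz)-\varphi(v_0)-tT(v_0)\cdot z\big]$$
converge to a function $\varphi_\infty(z)=\frac12z\cdot H_\infty z+u_\infty(z)$, with $u_\infty$ Lipschitz.

Rescale the couplings in the same way, multiplying their mass by $t^{-k}$. Their supports lie within distance one of graphs of uniformly bi-Lipschitz maps, and $\delta/t\to0$. They therefore converge locally to a coupling of two positive multiples of Lebesgue measure, supported in $\partial\varphi_\infty$. Thus $\det\nabla^2\varphi_\infty$ is a positive constant in the Alexandrov sense.

The Jörgens–Calabi–Pogorelov theorem states that such an entire convex solution is a quadratic polynomial [Fig17]. Hence $u_\infty$ is affine, with some gradient $e$. It follows that $1/2\le|e|\le1$, and that
$$\nabla u/t\to e\quad\text{uniformly on }B(v_0,\gamma t),\text{ for each fixed }\gamma.\tag{A.1}$$

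*Step 2: this contradicts conservation of mass.* Fix a large $\gamma$ and put $R=\gamma t$. Let $\chi$ be a standard mollifier supported in $B(v_0,R)$. Solve $\operatorname{div}(\rho_xH^{-1}\nabla\zeta)=\operatorname{div}(\chi e)$ on $\mathbb T$. The Green's function estimates for a smooth elliptic operator give
$$|\nabla^j\zeta(v)|\le C(R+|v-v_0|)^{1-k-j},\qquad j=1,2.\tag{A.2}$$
By (A.1), eventually
$$\int\rho_xH^{-1}\nabla\zeta\cdot\nabla u=\int\chi\,e\cdot\nabla u\ge t/5.\tag{A.3}$$

Let $\omega(v)$ be the diameter of $\partial\varphi(B(v,\delta))$. Convexity gives
$$\omega(v)\le C\delta^{1-k}\,\Delta\varphi(B(v,4\delta)).$$
To see this, subtract a supporting affine function at $v$. The spherical means are then convex in the radius and vanish at zero, so the mean at radius $3\delta$ is at most $C\delta^{2-k}\Delta\varphi(B(v,4\delta))$. This bounds the function on $B(v,2\delta)$, and hence its slope on $B(v,\delta)$.

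Since $|\nabla u|\le t$, the measure $\Delta\varphi$ gives mass $O(R^k)$ to every ball of radius $R$. Thus $\omega$ has average $O(\delta)$ on every such ball.

Now take $(a,y)$ from the optimal coupling, and couple it with $v\sim\rho_x$ and $y^*\sim\rho_{x'}$ so that $|v-a|,|y^*-y|\le\delta$. Then $v^*=T^{-1}y^*$ also has law $\rho_x$, and $|v^*-v|\le Ct$. Moreover,
$$v^*-v=H(v)^{-1}\nabla u(v)+O(\omega(v)+\delta+t^2).$$
Expand the identity $\mathbb E[\zeta(v^*)-\zeta(v)]=0$ to second order and use (A.2). This gives
$$\left|\int\rho_xH^{-1}\nabla\zeta\cdot\nabla u\right|\le C(\delta+t^2)\log\frac1R+\frac{Ct^2}R=o(t)+\frac{Ct}\gamma,$$
with $C$ independent of $\gamma$. For large $\gamma$ this contradicts (A.3). ∎

## Appendix B. Proofs of Theorems 4.1, 4.2 and 4.5

Throughout, $N$ is large. The letter $\Lambda$ denotes a power of $\ell$ whose exponent depends only on $k$ and may change between occurrences. "With high probability" means with probability tending to one. We use four tools.

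**Regularity of samples.** On a closed connected manifold of dimension $k\ge2$, take $N$ independent points from a density bounded above and below. For each fixed $b$, their $W_\infty$ distance to the density is $O(\ell^{3/4}N^{-1/k})$, except with probability $O(N^{-b})$ [GGHS20, Theorem 2]. Thus all our clouds are regular with high probability. A regular cloud has at most $\Lambda$ points in a ball of radius $O(r)$.

**Adding or deleting a point.** This increases the $W_\infty$ distance by at most $CN^{-1/k}$. Indeed, $W_\infty(\mu,\rho)\le\delta$ means that $\mu(S)\le\rho(S^\delta)$ for all closed $S$, where $S^\delta$ is the closed $\delta$-neighbourhood. The change adds at most $2/N$ to $\mu(S)$. Increasing $\delta$ by $CN^{-1/k}$ either covers $\mathbb T$ or adds a ball of mass $2/N$.

**Matrix concentration** [Tro12]. Let $q_j$ be independent nonnegative quadratic forms on $\mathbb R^N$, and put $S=\sum_j\mathbb Eq_j$. If $q_j\le RS$ for all $j$, then
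$$\textstyle\sum_jq_j\ge S/2\quad\text{except with probability }Ne^{-1/(8R)}.\tag{B.1}$$
Also, an average of $J$ independent $m\times m$ matrices of bounded norm is within $\zeta\le1$ of its mean, except with probability $2me^{-cJ\zeta^2}$.

**Coupled points.** If random points $v,v'$ have bounded densities and $|v-v'|\le\delta$, then
$$\mathbb E|g(v)-g(v')|^2\le C\delta^2\|\nabla g\|^2.\tag{B.2}$$
This follows from the pointwise bound for $g(v)-g(v')$ by the maximal function of $\nabla g$ [Haj96].

### B.1. Proof of Theorem 4.1

Put $c(a,y)=|a-y|^2$. Let $Y'$ have one point fewer than $A$, and let $u_a$ be the least cost of matching $A\setminus\{a\}$ with $Y'$. When a point $y$ is added to $Y'$, its optimal partner is
$$\mathsf a(y)=\operatorname*{arg\,min}_{a\in A}\,\big(c(a,y)+u_a\big).$$
The level sets of $\mathsf a$ form a Laguerre diagram [AHA98].

Suppose $A$ and $Y'$ are within $2\eta$ of $\rho_x$ and $\rho_{x'}$ in $W_\infty$, and write $T=T_{x',x}$. By Proposition 2.3, every minimizer satisfies $|T\mathsf a(y)-y|\le r$. On a ball $O$ of radius $O(r)$, only the points $a$ with $Ta$ within $r$ of $O$ can therefore compete. There are at most $\Lambda$ of them, and the differences of their costs are affine on $O$. Thus:

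> $(\ast)$ On $O$, the function $\mathsf a$ is locally constant off at most $\Lambda$ hyperplanes. Each is normal to the difference of two competing points.

The positions of these walls depend on $Y'$, but their possible directions do not.

**Lemma B.1 (Transversal Walls).** *Let $O\subset\mathbb R^k$ be a ball of radius $R$, with $k\ge2$. Let $U$ and $V$ each be locally constant on $O$ off at most $m$ hyperplanes. Suppose every hyperplane of $U$ makes an angle at least $\kappa$ with every hyperplane of $V$. If $U$ equals $U_0$ and $U_1$ almost everywhere on two balls of radius $\kappa R$ in $O$, then*
$$\int_O|U-V|^2\ge c\,\kappa^{k+2}m^{-4}R^k|U_0-U_1|^2.$$

*Proof.* Assume $R=1$ and $U_0\ne U_1$. Translate the segment joining the two centres by a uniform vector in $B(0,\kappa/2)$.

Suppose it crosses a hyperplane of $U$ and one of $V$ at points within distance $\tau$. It then passes within $C\tau/\kappa$ of their intersection, which has codimension two. Projecting along the segment shows that this has probability at most $C\tau/\kappa^2$.

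Take $\tau=c\kappa^2/m^2$. With probability at least $1/2$, every jump of $U$ along the segment is farther than $\tau$ from all jumps of $V$ and from both endpoints.

On such a segment, group the jumps of $U$ into maximal runs not interrupted by a jump of $V$. On the intervals of length $\tau$ just before and just after a run, $U-V$ is constant. The two constants differ by the change of $U$ across the run. There are at most $m$ runs, so
$$|U_0-U_1|^2\le\frac{4m^2}{\tau}\int_{\text{segment}}|U-V|^2.$$
Integrating over the translations proves the lemma. ∎

We next show that every prescribed point of $A$ usually has a thick cell. The first step resembles the isolation arguments of [BV06]. The last step is related to the linkage property of [SZ93].

**Lemma B.2 (Thick Cells).** *Let $A$ be as in Theorem 4.1, let $a\in A$, and let $Y'$ be a sample of size $N-1$ from $\rho_{x'}$. With probability at least $9/10$, we have $\mathsf a=a$ almost everywhere on some ball of radius $r/\Lambda$ inside $B(Ta,2r)$.*

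*Proof.* Discard the event $W_\infty(Y',\rho_{x'})>\eta/2$. Let $y_j\mapsto b_j$ be the optimal matching from $Y'$ to $A'=A\setminus\{a\}$. Put $S=\{j:|y_j-Ta|\le r\}$, so that $1\le|S|\le\Lambda$. Call $j$ *stable* if this matching remains optimal when $y_j$ alone is moved by at most $\tau$.

*Step 1: all indices in $S$ are usually stable.* Condition on $Y'\setminus\{y_j\}$, on the event that this cloud is regular. That event does not involve $y_j$ and contains the event we retained. Apply $(\ast)$ to $A'$ and this cloud on $B(Ta,2r)$.

If $j\in S$ is unstable, then $y_j$ lies within $\tau$ of one of at most $\Lambda$ hyperplanes independent of $y_j$. A union bound over $j$ gives probability at most $CN\Lambda r^{k-1}\tau$. Since $Nr^k=\ell^{3k}$, a suitable choice $\tau=r/\Lambda$ makes this less than $1/20$. Assume from now on that every $j\in S$ is stable.

*Step 2: one diagram has room around all these points.* For weights $u$ on $A'$, write
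$$C_u(b)=\{y:\ c(b,y)+u_b\le c(b',y)+u_{b'}\text{ for all }b'\}.$$
Fix $j\in S$. Put $K_j=\overline B(y_j,\tau)$, and $K_i=\{y_i\}$ for $i\ne j$. The conditions $K_i\subset C_u(b_i)$ read
$$u_{b_i}-u_{b'}\le\min_{y\in K_i}\big(c(b',y)-c(b_i,y)\big).$$
A system of difference constraints is solvable unless it has a negative simple cycle. Such a cycle would give a cheaper matching for some position of $y_j$ in $K_j$, contrary to stability. So a solution $u^{(j)}$ exists.

Let $u$ be the average of the $u^{(j)}$ over $j\in S$. On $B(y_j,\tau)$, each function $c(b_j,\cdot)-c(b',\cdot)$ is a maximum of affine functions. The condition $y\in C_u(b_j)$ is therefore jointly convex in $(y,u)$ there. Hence $y_i\in C_u(b_i)$ for all $i$, and
$$B(y_j,\tau/|S|)\subset C_u(b_j)\qquad\text{for all }j\in S.$$

*Step 3: insert $a$.* Give it the weight
$$u_a=\max_i\big(c(b_i,y_i)+u_{b_i}-c(a,y_i)\big),$$
and let $j$ attain the maximum. In the enlarged diagram, each $y_i$ still lies in the cell of $b_i$, and $y_j$ also lies in the cell of $a$.

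Consequently, for any $y$ in the cell of $a$, adding $y\mapsto a$ to our matching gives an optimal matching. Taking $y=y_j$ and using Proposition 2.3 shows that $j\in S$. Inside $B(y_j,\tau/|S|)$, the cell of $a$ is determined by comparison with $b_j$ alone. It is therefore a half-ball, and contains a ball of radius $\tau/(2|S|)$. ∎

*Proof of Theorem 4.1.* Let $g$ be the function on $B$ obtained from $f$ by the matching $B\to A$. Write $Y=Y'\cup\{y\}$, and let $\mathsf a(y),\mathsf b(y)$ be the partners of $y$ in $A,B$. Let $\mathcal G$ be the event that $B$ is regular and $W_\infty(Y',\rho_{x'})\le\eta/2$. On $\mathcal G$, the cloud $Y$ is regular for every $y$.

By exchangeability of the points of $Y$, the expectation in the theorem is at least
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{\mathbb T}|f(\mathsf a(y))-g(\mathsf b(y))|^2\rho_{x'}(y)\,dy\Big].\tag{B.3}$$

Fix $a,a'$ with $|a-a'|\le3r$. Choose a ball $O=B(Ta,Cr)$ containing $B(Ta,2r)$ and $B(Ta',2r)$. By $(\ast)$, the walls of $\mathsf a$ in $O$ have normals in a deterministic list of at most $\Lambda$ directions. The normals for $\mathsf b$ are differences of points of $B$ in a deterministic ball of radius $O(r)$.

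Because $k\ge2$, the expected number of such differences within angle $\kappa$ of a listed direction is at most $C\Lambda(Nr^k)^2\kappa$. A suitable choice $\kappa=1/\Lambda$ makes this less than $1/10$.

With probability at least $1/2$, therefore, $\mathcal G$ holds, all angles are at least $\kappa$, and Lemma B.2 applies to both $a$ and $a'$. On this event, Lemma B.1 gives
$$\int_O|f\circ\mathsf a-g\circ\mathsf b|^2\ge\frac{|f(a)-f(a')|^2}{\Lambda N}.$$
Take expectations and sum over the pairs $(a,a')$. Each point of $\mathbb T$ lies in at most $\Lambda$ of the corresponding balls. Hence (B.3) is at least $\mathcal D_A(f)/\Lambda$. ∎

### B.2. Proof of Theorem 4.2

We treat the two sampling models together. For Theorem 4.2, let $I_i$ consist of all indices other than $i$, and put
$$h=0,\qquad\mathcal E(f)=\langle f,Lf\rangle=\frac1{2n(n-1)}\sum_{i\ne j}e_{ij}.$$
For Theorem 4.5, put $h=\sqrt\epsilon$ and $D=nh^d\ge h^{-2}$, and let
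$$I_i=\{j\ne i:d_M(\xi_i,\xi_j)\le h/4\},\qquad\mathcal E(f)=\frac1{nD}\sum_{d_M(\xi_i,\xi_j)\le h/2}e_{ij}.$$

In the second model Hörmander's condition forces $d\ge2$. With high probability, $M$ then has a partition into cells $U_i$ of $p$-mass $1/n$, each within $o(h)$ of $\xi_i$. On this event, every ball of radius comparable to $h$ contains a number of base points comparable to $D$.

Let $g_i$ be the convolution of $\bar f_i$ with a standard mollifier of radius $r$.

**Lemma B.3.** *In either model, with high probability, every $f$ satisfies*
$$\frac1n\sum_i\big(\|\bar f_i-g_i\|^2+r^2\|\nabla g_i\|^2\big)\le\Lambda\big(\mathcal E(f)+h^2\|f\|^2\big).$$

*Proof.* The $i$-th summand is at most
$$Cr^{-k}\iint_{|v-v'|\le r}|\bar f_i(v)-\bar f_i(v')|^2\le C\,\mathcal D_{X_i}(f_i).$$

Condition on the base points and on a regular cloud $X_i$. Choose $J=\lfloor|I_i|/2\rfloor$ disjoint ordered pairs $(j,j')$ in $I_i$, uniformly at random. Given the pairs, the forms
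$$q_{jj'}(f_i)=\|f_i-f_i\circ\sigma_{ij'}\sigma_{j'j}\sigma_{ji}\|^2\,\mathbf 1_{\{X_j,X_{j'}\ \mathrm{regular}\}}+\ell^2h^2\|f_i\|^2$$
are independent. By Theorem 4.1, the sum $S$ of their expectations satisfies
$$S\ge J\big(\mathcal D_{X_i}/\Lambda+\ell^2h^2\|\cdot\|^2\big).$$

In both models, $q_{jj'}\le C\ell^{-2}S$. In the first, this follows from (4.1) and $n\ge\ell^{C_k}$. In the second, it follows from $q_{jj'}\le5\|\cdot\|^2$ and $Jh^2\ge c$. By (B.1), the sum of the forms is at least $S/2$, except with probability $Ne^{-c\ell^2}$.

By Markov's inequality and a union bound, with high probability this holds for at least half of the pairings, for every $i$. Averaging over the pairings and using the triangle inequality gives
$$\mathcal D_{X_i}(f_i)\le\Lambda\Big(h^2\|f_i\|^2+\operatorname*{avg}_{j\ne j'\in I_i}(e_{ij}+e_{jj'}+e_{j'i})\Big).$$
The last average, averaged over $i$, is at most $C\mathcal E(f)$. In the second model this uses that each index belongs to $O(D)$ of the sets $I_i$. ∎

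*Proof of Theorem 4.2.* Couple the cells of $X_i$ and $X_j$ through $\sigma_{ji}$. By (B.2),
$$\|g_i-g_j\|\le C\big(e_{ij}^{1/2}+\|\bar f_i-g_i\|+\|\bar f_j-g_j\|+r\|\nabla g_j\|\big).$$
Lemma B.3 now gives (ii) with $g=n^{-1}\sum_ig_i$.

If $g$ is orthogonal to the first $l$ eigenfunctions of the flat Laplacian, then $\|g\|^2\le Cl^{-2/k}\|\nabla g\|^2$. For $l\le N$, part (ii) gives $\|f\|^2\le\Lambda(N/l)^{2/k}\langle f,Lf\rangle$. This holds on a subspace of codimension at most $l$, which proves the lower bound in (i).

For the upper bound, put $R=cl^{-1/k}$. If $R\ge10r$, take $l+1$ tent functions of radius $R$ whose supports are at least $R$ apart. Their restrictions to the clouds are orthogonal for both the norm and the energy. Each has Rayleigh quotient at most $Cr^2/R^2$. If $R<10r$, the bound $\lambda_l(L)\le2$ suffices. ∎

*Proof of Corollary 4.3.* The indicators of the $N$ labels, multiplied by $\sqrt N$, are orthonormal. Their energies sum to $N$ times the fraction of matched pairs with different labels. This sum is at least $\sum_{l<N}\lambda_l(L)\ge cN\ell^{-C_k}$. ∎

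### B.3. Proof of Theorem 4.5

Lemma B.3 rules out oscillation at the finest scales. We use Hörmander's condition at the intermediate scales. Say that $f$ is *$(\delta,S)$-smooth* if there are functions $g_i\in H^1(\mathbb T)$ with
$$\frac1n\sum_i\|\bar f_i-g_i\|^2\le\delta^2,\qquad\frac1n\sum_i\|\nabla g_i\|^2\le S^2.$$

**Lemma B.4 (Smoothing by Loops).** *There are $s\ge1$ and $t_0>0$, depending on the family, with the following property. Fix $E_0$, and let $t=t_N\le t_0$ be deterministic with $h=o(t^s)$. With high probability, every $(\delta,S)$-smooth $f$ with $\|f\|\le1$, $\mathcal E(f)\le E_0h^2$, $\delta\le1$ and $S\le N$ is*
$$\Big(C\big(\delta+t+Str/h\big)+o(1),\ Ct^{-s}\Big)\text{-smooth}.$$

*Proof.* Use a fixed finite atlas, and assign each $\xi_i$ to a chart containing a ball of fixed radius around it. Let $Z_1,\dots,Z_d$ be the lifted coordinate fields. For some $s_0$, their nested brackets $Z_I$ with $2\le|I|\le s_0$ span the vertical space uniformly.

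*Step 1: a family of loops.* For each $I$, form the nested commutator of coordinate segments of length $\tau$. Parallel transport around this loop is $\mathrm{id}\pm\tau^{|I|}Z_I+O(\tau^{|I|+1})$, smoothly in $\tau$ [NSW85].

Concatenate these loops with $\tau=t\theta_I$, where $\theta_I\in[1,2]$. The resulting transport $\Phi_\theta$ satisfies
$$\partial_{\theta_I}\Phi_\theta=t^{|I|}\big(\pm|I|\theta_I^{|I|-1}Z_I+O(t)\big).$$
For small $t_0$, the derivative $\partial_\theta\Phi_\theta$ is therefore onto, with least singular value at least $ct^{s_0}$.

Divide each segment into $\lceil Ct/h\rceil$ equal parts. This gives vertices $\xi_i+z_b(\theta)$ for $0\le b\le m$, with $m$ comparable to $t/h$. Replace each interior vertex by $\xi_i+z_b(\theta)+ch\omega_b$, where the $\omega_b$ are independent and uniform in the unit ball. Let $O_b$ be the ball in which this new vertex ranges. Choose the constants so that consecutive vertices are within distance $h/2$. Let $\Phi_{\theta,\omega}$ be the composition of the optimal maps along the new polygon.

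By (2.1), one step of this composition, preceded and followed by the optimal maps linking its vertices to the old ones, agrees with the old parallel transport up to $O(h^2)$. This holds in $C^2$ as a function of $(\theta,v)$, because the increments and their $\theta$-derivatives are $O(h)$. Each step is $\mathrm{id}+O(h)$ in $C^3$, and the linking maps cancel in the composition. Hence
$$\|\Phi_{\theta,\omega}-\Phi_\theta\|_{C^2}\le Ch.$$

Let $\theta$ have a smooth density supported inside its cube, and put
$$\mathcal A_\theta g=\mathbb E_\omega[g\circ\Phi_{\theta,\omega}],\qquad\mathcal Ag=\mathbb E_\theta\,\mathcal A_\theta g.$$
Take $s=4s_0$. The singular value bound persists for $\Phi_{\theta,\omega}$. Each $v$-derivative of $g\circ\Phi_{\theta,\omega}$ is therefore a combination of $\theta$-derivatives, with coefficients of $C^1$ norm at most $Ct^{-s}$. Integration by parts in $\theta$ gives
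$$\|\nabla\mathcal Ag\|\le Ct^{-s}\|g\|.\tag{B.4}$$

*Step 2: realizing the loops in the data.* Given $\theta$, assign each $j\ne i$ independently to class $b$ with probability $c\mathbf 1_{O_b}(\xi_j)/\tilde p(\xi_j)$, and otherwise to no class. Here $\tilde p$ is the sampling density in the chart. This is possible for small $c$, since the balls $O_b$ have bounded overlap.

Except with probability $me^{-cD}$, every class has at least $J=\lfloor c'D\rfloor$ members. Draw $J$ distinct members from each class in random order. This forms $J$ closed chains through $i$. Given $\xi_i$, $\theta$ and the classes, the members of class $b$ are independent and uniform in $O_b$. The optimal maps along the chains therefore compose to independent copies $\Phi_1,\dots,\Phi_J$ of $\Phi_{\theta,\omega}$.

Apply matrix concentration to the composition operators, compressed to Fourier frequencies at most $N^2$. The maps are uniformly bi-Lipschitz, so the discarded frequencies contribute at most $CN^{-2}\|\nabla g\|$. Thus, for all $g$,
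$$\Big\|\frac1J\sum_{\nu=1}^Jg\circ\Phi_\nu-\mathcal A_\theta g\Big\|\le\ell^{-1}\|g\|+CN^{-2}\|\nabla g\|,$$
except with probability $N^Ce^{-cD/\ell^2}$. Since $D\ge h^{-2}$, the total failure probability is at most $e^{-\ell^2}$. With high probability over the data, the conditional failure probability is then at most $1/N$ for every $i$. Fix such data.

*Step 3: energy along the chains.* Let $\pi$ be the composition of the optimal matchings along one chain, and $\Phi$ the corresponding composition of optimal maps. Each optimal map has Lipschitz constant $1+O(h)$, so $|\pi a-\Phi a|\le Cmr$. By (B.2),
$$\|g_i-g_i\circ\Phi\|\le C\big(\|f_i-f_i\circ\pi\|+\|\bar f_i-g_i\|+mr\|\nabla g_i\|\big).$$

By Cauchy–Schwarz, $\|f_i-f_i\circ\pi\|^2$ is at most $m$ times the sum of the $e_{jj'}$ along the chain. A prescribed interior edge is used at a prescribed step with probability at most $J^{-2}$. For fixed $\theta$, it is available at that step to only $O(D)$ starting indices $i$, because the loops in a chart are translates of one another. A prescribed first or last edge has probability at most $J^{-1}$. Therefore, on the event that the chains exist,
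$$\frac1n\sum_i\mathbb E\|f_i-f_i\circ\pi\|^2\le Cm^2\mathcal E(f)\le Ct^2.$$

Average over the chains and the auxiliary randomness, using the trivial bound $C\|g_i\|$ on the failure event. The root mean square of $\|g_i-\mathcal Ag_i\|$ is at most $C(\delta+t+Str/h)+o(1)$. By (B.4), the functions $\mathcal Ag_i$ prove the lemma. ∎

*Proof of Theorem 4.5.* We use countably many events of high probability. Every subsequence has a further subsequence along which, almost surely, each of them eventually holds. It suffices to argue along such a subsequence.

Write $i(x)=i$ for $x\in U_i$, and extend $f$ to $E$ by
$$F_N(x,v)=\bar f_{i(x)}(v).\tag{B.5}$$

We have $W_2(X_i,X_j)=W_2(\rho_{\xi_i},\rho_{\xi_j})+o(h)$. By Appendix A.1 and Riemann sums over the cells $U_j$, it follows that $q_i=D(m_0p_i+o(1))$ uniformly, where $p_i=p(\xi_i)$. Hence the Rayleigh quotient of $L/\epsilon$ is a ratio $Q_N/M_N$ of quadratic forms satisfying, uniformly in $f$,
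$$Q_N(f)=\frac{1+o(1)}{2m_0nDh^2}\sum_{i\ne j}\frac{w_{ij}\,e_{ij}}{(p_ip_j)^\alpha},\qquad M_N(f)=\frac{1+o(1)}n\sum_ip_i^{1-2\alpha}\|f_i\|^2.$$
In particular $\mathcal E\le Ch^2Q_N$. If $F_N\to F$ in $L^2$, then $M_N(f)\to\int F^2d\mu_\alpha$. We follow the variational scheme of [GS18].

*(a) Smooth functions.* Let $f_i(a)=F(\xi_i,a)$ with $F$ smooth. For an edge with $\xi_j=\xi_i+hz$ in a chart, (2.1) and $r=o(h)$ give
$$f_j(\sigma_{ji}a)-f_i(a)=h\,z^HF(\xi_i,a)+o(h).$$
Riemann sums then give $Q_N(f)\to\frac{m_2}{2m_0}Q(F)$.

*(b) Compactness.* Suppose $\|f\|\le1$ and $Q_N(f)$ is bounded. By Lemma B.3, $f$ is $(\Lambda h,\Lambda h/r)$-smooth. Fix this $\Lambda$ and apply Lemma B.4 with $t=1/(\Lambda\ell)$. It shows that $f$ is $(o(1),C(\Lambda\ell)^s)$-smooth.

Apply the lemma again with a fixed small rational $t$. Then $f$ is $(Ct+o(1),Ct^{-s})$-smooth. These two applications require $(\Lambda\ell)^s(h+r/h)\to0$, which holds when $C_*$ is large. Consequently the Fourier tails of $F_N$ in $v$ are uniformly small in $L^2$ as $N\to\infty$.

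Next fix a frequency $\kappa$, and let $c_i$ be the corresponding Fourier coefficient of $\bar f_i$. The function $e^{-2\pi\mathrm i\kappa\cdot v}/\rho_x(v)$ is Lipschitz, and matchings along edges move points by $O(h)$. Hence $|c_i-c_j|\le C(e_{ij}^{1/2}+h\|f_i\|)$ along edges, and
$$h^{-d-2}\iint_{d_M(x,x')\le h/4}|c_{i(x)}-c_{i(x')}|^2\le C.$$
Mollifying at scale $h/8$ puts $c_{i(\cdot)}$ within $O(h)$ of a bounded subset of $H^1(M)$. By Rellich's theorem, each Fourier coefficient is precompact in $L^2(M)$. Together with the tail bound, this makes $(F_N)$ precompact in $L^2(E)$.

*(c) Lower semicontinuity.* Suppose $F_N\to F$ in $L^2$ and $Q_N(f)$ is bounded. In a chart, with $i=i(x)$, $j=i(x+hz)$ and $v\in V_a$, set
$$G_N(x,z,v)=\frac{f_j(\sigma_{ji}a)-f_i(a)}h.$$
On compact subsets of $\{0<|z|_x<1\}$, we have $w_{ij}\to K(|z|_x^2)>0$ uniformly. Thus $G_N$ is bounded in $L^2$ on such sets.

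Let $\chi(x,z,v)$ be a smooth test function supported there. In the integral of $G_N\chi\rho_{\xi_i}$, reindex the term containing $f_j$ by the bijection $\sigma_{ji}$. Replace the matching by the optimal map inside $\chi$, and translate $x$ by $hz$. Since $r$ and all cell diameters are $o(h)$, the integral equals
$$\int F_N(x,v)\,\frac{\chi(x-hz,z,T_{x-hz,x}v)-\chi(x,z,v)}h\,\rho_x(v)\,dx\,dz\,dv+o(1).$$
This converges to $-\int F\,(z^H\chi)\,\rho$. The field $z^H$ preserves $\rho\,dx\,dv$, so $G_N$ converges weakly to the distributional derivative $z^HF$. Weak lower semicontinuity, a partition of unity on $M$, and exhaustion in $z$ give
$$\liminf Q_N(f)\ge\frac{m_2}{2m_0}Q(F).$$
Here $F$ lies in the form domain: by Friedrichs' lemma, smooth functions are dense among the $L^2$ functions with horizontal derivatives in $L^2$.

*Conclusion.* Apply (a) and the min–max principle to the span of the first $l+1$ eigenfunctions of $\mathcal L_\alpha$. This gives
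$$\limsup\frac{\lambda_l(L)}\epsilon\le\frac{m_2}{2m_0}\lambda_l.$$
By (b), the first $l+1$ eigenvectors, chosen orthonormal for $M_N$, converge along a subsequence to an orthonormal family $F^{(0)},\dots,F^{(l)}$. Applying (c) to their linear combinations gives the matching lower bound.

Finally, (c) gives $Q(F^{(j)})\le\lambda_j$ for each $j\le l$. By induction on $j$, each $F^{(j)}$ is an eigenfunction with eigenvalue $\lambda_j$. Every subsequential limit of the $l$-th eigenvector therefore lies in the stated eigenspace. ∎
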